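# MINIMAX ERROR PROFILES AND $L_p$ RATES, UP TO LOGARITHMS, FOR QUANTILES OF SIMULATION MODELS WITH SMOOTH PATHS

Claude

*Autonomous unpublished manuscript*

**Abstract:** A stochastic simulation is run $n$ times independently, each time at one point $t\in[0,1]^d$, which comprises time and further parameters. For each value of the random input, the output is bounded and Hölder smooth of order $s\ge1$ in $t$. Its density is bounded, and is bounded away from zero near the quantile of interest. The quantile function can then have kinks, however large $s$ is. For every accuracy $\varepsilon$ we determine, up to logarithmic factors, the minimax fraction of $[0,1]^d$ on which a quantile estimate errs by more than $\varepsilon$. A single estimate, which is not computationally efficient, attains this fraction for all $\varepsilon$. Under a normalization of the constants of the class, no sequential design does better. Consequently, the minimax $L_p$ error for one quantile function is $n^{-\kappa}$ up to logarithms, where
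$$\kappa=\min\Big\{\frac{s}{2s+d},\ \frac{1+\gamma}{2\gamma+d+1},\ \frac{1+2\gamma/p}{d+1}\Big\},\qquad \gamma=\frac{(d-1)(s-1)}{2s}.$$

**Key words and phrases:** Metric entropy, minimax rate, nonseparable model, quantile regression, sequential design.

## 1. Introduction

Consider a real-valued random field $(Y_t)_{t\in I}$ on $I=[0,1]^d$, and write
$$G(t,y)=P(Y_t\le y),\qquad q(t,\alpha)=\inf\{y: G(t,y)\ge\alpha\}.$$
Let $Y^{(1)},\dots,Y^{(n)}$ be independent copies of the field. Each copy is observed at a single design point, so the data are
$$\mathcal D_n=\{(T_1,Z_1),\dots,(T_n,Z_n)\},\qquad Z_i=Y^{(i)}_{T_i}. \tag{1.1}$$
The aim is to estimate the function $q(\cdot,\alpha)$.

Heimrich, Kohler and Kristl (2020) studied this problem for $d=1$. In their application, $Y_t=m(t,X_t)$ is the impact force on a suspension strut whose spring stiffness $X_t$ decays with age. They assumed that $G$ is Hölder continuous in $t$ with an exponent of at most one. The best rate they obtain from independent outputs alone is $(\log n/n)^{1/3}$.

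Such a model often has more structure. If the random input is held fixed, the output varies smoothly with time, and also with parameters such as load or temperature. This smoothness does not pass to the quantiles, because paths cross. For example, let $U$ be uniform on $[-1,1]$, and let the path be $Y_t=U$ or $Y_t=t-1/2+|U|$, each with probability $1/2$. All paths are linear and the densities are bounded, yet
$$q(t,1/4)=\tfrac23\min\{t-\tfrac12,\,0\}.$$
The classical theory can therefore use only Lipschitz continuity, which gives the rate $n^{-1/(d+2)}$. This paper determines how much is gained from the smoothness of the paths.

### 1.1. Main results

We assume that the paths lie in a Hölder ball of order $s\ge1$. We also assume that the density of $Y_t$ is bounded, and is bounded away from zero near the quantile. Nothing is assumed about the dimension of the random input or the smoothness of the density.

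For each accuracy $\varepsilon$, we ask on what fraction of $I$ the error must exceed $\varepsilon$ in the worst case. Theorems 1 and 2 show that the answer is an explicit function $\Lambda_n(\varepsilon)$, up to logarithmic factors in both the accuracy and the fraction. We call this function the *error profile*. One estimate, based on uniform random design points, attains the whole profile. The lower bound holds for all sequential designs, provided the constants of the class leave room for perturbations of the uniform law.

Theorem 3 deduces the minimax $L_p$ rate $n^{-\kappa}$ stated in the abstract, again up to logarithms, for all $d$, all $s\ge1$ and all $1\le p<\infty$. Three consequences stand out.

* For every $s>1$, the Lipschitz rate $n^{-1/(d+2)}$ is beaten by a power of $n$.
* Stone's exponent $s/(2s+d)$ is the right one for $d=1$. For $d\ge2$ it is right only up to a threshold in $s$. For $d=p=2$ this threshold is $(3+\sqrt5)/2$.
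* The $L_2$ exponent exceeds $1/4$ in every dimension once $s>d/2$. It tends to $(d+1)/(4d)$ as $s\to\infty$.

The same theorems cover the error averaged over an interval of levels $\alpha$. There the factor $d-1$ in $\gamma$ becomes $d$. A prescribed level can thus be harder, by a power of $n$, than the average level.

### 1.2. Discussion of related results

Stone (1982) found the optimal rates for smooth regression functions, and Chaudhuri (1991) attained them for smooth conditional quantiles. Minimax rates for conditional distributions are given by Pic et al. (2022), Dombry, Modeste and Pic (2023), Schmidt-Hieber and Zamolodtchikov (2024), and Tang and Yang (2025). These works place the smoothness on the conditional law or on its quantiles. In our class, these are in general only Lipschitz.

In econometrics, a smooth response with heterogeneity of arbitrary dimension is called a nonseparable model. Hoderlein and Mammen (2007) study identification in it. Linear paths give the random coefficient model, for which Beran (1991), Beran and Hall (1992), and Beran and Millar (1994) construct consistent estimates and prediction intervals. Its connection with the Radon transform (Beran, Feuerverger and Hall (1996)) underlies the perturbations in our lower bound.

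A different problem arises when the inputs can be chosen or reused. This is the setting of the importance sampling estimate of Heimrich, Kohler and Kristl (2020), and of the algorithms of Bernard et al. (2021) and Gu and Rey (2024). Our lower bound does not apply to such procedures.

Several of our tools are classical. Lemma 1 uses Maurey's sampling argument (Pisier (1981)) at several resolutions, as is done for convex hulls by Carl, Kyrezi and Pajor (1999). Maurey's argument also lies behind the dimension-free rates of Barron (1994). The estimate uses sets of the kind introduced by Yatracos (1985), together with the idea of testing between balls (Birgé (1983)). The lower bound is of Assouad type, and handles sequential designs in the manner of Arias-Castro, Candès and Davenport (2013). Dense and sparse zones for $L_p$ losses are familiar from Donoho et al. (1996).

The main new step is a supremum norm entropy bound in a thin layer around an unknown quantile surface. It is matched by a construction of smooth paths that realizes randomly placed local perturbations.

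### 1.3. Outline

Section 2 defines the estimate and bounds its error profile. Section 3 gives the lower bound, and Section 4 gives the $L_p$ rates. The proofs are in the Supplementary Material at the end.

## 2. Estimation of Quantile Functions

Fix $s\ge1$, positive constants $L,c_1,c_2,\rho$, and levels $0<\alpha_1\le\alpha_2<1$. Put $\ell=\lceil s\rceil-1$, and let $|\cdot|$ denote the maximum norm. The assumptions on the field are as follows.

**(A1)** Every path $f$ has continuous partial derivatives up to order $\ell$. The path and these derivatives are bounded by $L$. The derivatives of order $\ell$ are Hölder continuous with exponent $s-\ell$ and constant $L$.

**(A2)** Every $Y_t$ has a density $g(t,\cdot)\le c_2$.

**(A3)** We have $g(t,y)\ge c_1$ whenever $t\in I$, $\alpha\in[\alpha_1,\alpha_2]$ and $|y-q(t,\alpha)|<\rho$.

Let $\mathcal P_0$ be the set of laws satisfying (A1) and (A2), and let $\mathcal P$ be the subset that also satisfies (A3). Under (A1) all paths are $dL$-Lipschitz, and hence so is $q(\cdot,\alpha)$.

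Let $\mu$ be the product of Lebesgue measure on $I$ and the uniform law on $[\alpha_1,\alpha_2]$. The latter is a point mass if $\alpha_1=\alpha_2$. Set
$$k=\begin{cases}d-1&\text{if }\alpha_1=\alpha_2,\\ d&\text{if }\alpha_1<\alpha_2,\end{cases}\qquad a_n=n^{-s/(2s+d)},\qquad b_n=n^{-1/(d+1)}.$$
The error profile is
$$\Lambda_n(\varepsilon)=\begin{cases}1&\text{if }\varepsilon\le a_n,\\[2pt] \min\big\{1,\ \Delta^k\varepsilon^{-2}\max(\varepsilon^{2-k/s},\Delta^{2-k/s})\big\}&\text{if }a_n<\varepsilon\le b_n,\\[2pt] 0&\text{otherwise,}\end{cases} \tag{2.1}$$
where $\Delta=(n\varepsilon^2)^{-1/(d-1)}$. The middle range is nonempty exactly when $s(d-1)>d$. In this range $n\varepsilon^{d+1}\le1\le n\varepsilon^{2+d/s}$, and therefore
$$\varepsilon\le\Delta\le\varepsilon^{1/s}. \tag{2.2}$$
The function $\Lambda_n$ is nonincreasing.

Throughout, $c,C,n_0$ are positive constants that depend only on $d,s,L,c_1,c_2,\rho,\alpha_1,\alpha_2$ and may change from line to line. We always take $n\ge n_0$, and we write $U\lesssim V$ for $U\le(\log n)^CV$.

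A dyadic number is one of $1,1/2,1/4,\dots$. For $u\in(0,1]$, let $\tau(u)$ be the largest dyadic number with $\tau(u)^s\le u$. If $1/\tau$ is an integer, $\mathcal Q(\tau)$ is the partition of $I$ into cubes $Q$ of side $\tau$, with centers $t_Q$.

The estimate is built from a decomposition of $G$ into scales and from two kinds of test functions.

**(EST1) Scales.** Let $w$ be the probability density proportional to $\exp(-1/(1-y^2))$ on $(-1,1)$. It satisfies the standard Gevrey bound $\|w^{(m)}\|_\infty\le C^{m+1}(m!)^2$. For $0\le j\le J=\lceil\log_2n\rceil$, put $\delta_j=2^{-j}$ and $w_j=\delta_j^{-1}w(\cdot/\delta_j)$. Put $w_{-1}=0$, and define
$$\varphi_j(y)=\int_{-\infty}^y(w_j-w_{j-1})(z)\,dz,\qquad F_j^P(t,y)=E_P\,\varphi_j(y-Y_t).$$
Then $|\varphi_j|\le1$ and $\|\varphi_j^{(m)}\|_\infty\le(Cm^2/\delta_j)^m$ for $m\ge1$. For $j\ge1$, the function $\varphi_j$ vanishes outside $[-2\delta_j,2\delta_j]$.

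**(EST2) Polynomial tests.** Put $r=\lceil\log n\rceil$, and let $h_j$ be the largest dyadic number not exceeding $\min\{a_n^{1/s},\delta_j/(\log n)^4\}$. For each $j$, form the family of functions
$$K(t,z)=1_Q(t)\,e(t)\,\varphi_j(y-z).$$
Here $Q\in\mathcal Q(h_j)$ and $y\in n^{-1}\mathbb Z\cap[-L-3,L+3]$. The function $e$ runs through the tensor Legendre polynomials on $Q$ of degree less than $r$ in each variable, normalized to have mean square one on $Q$.

The second kind of test is local to a region. Call $(j,\varepsilon)$ *admissible* if $1\le j\le J$, $\varepsilon$ is dyadic, and $1/n\le\varepsilon\le\delta_j\le\varepsilon^{1/s}$. In this case $\delta_j\le\tau(\varepsilon)$.

The only *region of type $d$* is $I\times[-L-2,L+2]$. The *regions of type $d-1$* are the sets
$$R_\theta=\bigcup_{Q\in\mathcal Q(\tau(\varepsilon))}Q\times\{y:|y-y_Q|\le(dL+3)\tau(\varepsilon)\},$$
where $\theta:I\to[-L,L]$ is $dL$-Lipschitz and $y_Q$ is $\theta(t_Q)$ rounded down to a multiple of $\tau(\varepsilon)$. They satisfy
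$$\{(t,y):|y-\theta(t)|\le2\delta_j\}\subset R_\theta\subset\{(t,y):|y-\theta(t)|\le C\tau(\varepsilon)\}. \tag{2.3}$$

**Lemma 1.** *Let $(j,\varepsilon)$ be admissible and let $k\in\{d-1,d\}$. Put*
$$H=\frac{\max(\varepsilon^{2-k/s},\delta_j^{2-k/s})}{\delta_j\varepsilon^2}\ge1,\qquad \eta=\varepsilon(\log n)^2.$$
*The logarithm of the number of regions of type $k$ is $\lesssim H$. For each such region $R$ there is a finite set $\mathcal N_R$ of measurable functions with $\log\#\mathcal N_R\lesssim H$ and*
$$\sup_{P\in\mathcal P_0}\ \min_{F\in\mathcal N_R}\ \sup_R|F_j^P-F|\le\eta.$$

**(EST3) Set tests.** For each admissible $(j,\varepsilon)$ and each of the two types, form the family of functions
$$K(t,z)=\int1_S(t,y)\varphi_j(y-z)\,dy,\qquad S=R\cap\{F-F'>3\eta\},$$
where $R$ is a region of that type and $F,F'\in\mathcal N_R$.

For each family $\mathcal K$ in (EST2) and (EST3), put $x_{\mathcal K}=\log\#\mathcal K+(\log n)^2$. Let $\|K\|_2$ be the $L_2$ norm on $I\times[-L,L]$. Choose $\hat P\in\mathcal P_0$ such that, for all families $\mathcal K$ and all $K\in\mathcal K$,
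$$\Big|\frac1n\sum_{i=1}^nK(T_i,Z_i)-\int_IE_{\hat P}K(t,Y_t)\,dt\Big|\le2\|K\|_2\sqrt{\frac{c_2x_{\mathcal K}}n}+\frac{2\|K\|_\infty x_{\mathcal K}}n. \tag{2.4}$$
To make this choice measurable, fix a sequence in $\mathcal P_0$ whose finite vectors $(\int E_PK(t,Y_t)\,dt)_K$ are dense among all such vectors. Take its first member that satisfies (2.4), or its first member if none does. The estimate $\hat q$ is the quantile function of $\hat P$.

**Theorem 1.** *Let $T_1,\dots,T_n$ be independent, uniform on $I$, and independent of the paths. For $n\ge n_0$ and every $P\in\mathcal P$, with probability at least $1-n^{-(\log n)/2}$,*
$$\mu\big\{(t,\alpha):|\hat q(t,\alpha)-q(t,\alpha)|>(\log n)^C\varepsilon\big\}\le(\log n)^C\Lambda_n(\varepsilon)\qquad\text{for all }\varepsilon\in(0,1].$$

**Remark 1.** The estimate uses $s$, $L$ and $c_2$. It does not use $\varepsilon$, the levels, $c_1$ or $\rho$, and its quantile functions do not cross. The families in (EST3) are exponentially large, so the theorem concerns statistical accuracy and not computation.

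**Remark 2.** By (A2) and (A3), $|G(t,\hat q(t,\alpha))-\alpha|$ and $|\hat q(t,\alpha)-q(t,\alpha)|$ agree up to constant factors. For a single level, $\Lambda_n(\varepsilon)$ therefore also describes the fraction of operating conditions at which the true exceedance probability misses its nominal value by more than $\varepsilon$.

## 3. A Lower Bound for Sequential Designs

In a simulation, the experimenter chooses the design. We call a design *sequential* if each $T_i$ is a measurable function of the earlier data and of independent randomization. Equidistant and random designs are special cases. Put $\alpha_0=\min\{\alpha_1,1-\alpha_2\}$.

**Theorem 2.** *Assume $L\ge2$, $c_1<1<c_2$ and $\rho\le\alpha_0/2$. For $n\ge n_0$, every $\varepsilon\in(0,1]$, every sequential design, and every jointly measurable estimate $\tilde q$ based on (1.1),*
$$\sup_{P\in\mathcal P}E_P\,\mu\Big\{(t,\alpha):|\tilde q(t,\alpha)-q(t,\alpha)|>\frac{\varepsilon}{(\log n)^3}\Big\}\ge c\,\Lambda_n(\varepsilon).$$

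**Remark 3.** The least favorable laws depend on $\varepsilon$, and their construction explains (2.1). A change of $G$ by $\varepsilon$ in a box of side $\Delta$ in $(t,y)$ is just undetectable, since $n\varepsilon^2\Delta^{d-1}=1$. Such a change is produced by displacing paths of many slopes that pass through the box.

A smooth path can be displaced by $u$ over a distance $u^{1/s}$. Over this distance it meets about $M=(u^{1/s}/\Delta)^k$ of the relevant boxes. If a fraction $\lambda$ of the boxes is changed, with random signs, the path must move by about $\varepsilon\sqrt{\lambda M}$. This permits $\lambda=(u/\varepsilon)^2/M$. Maximizing over $\varepsilon\le u\le\Delta$ gives the middle line of (2.1).

## 4. Rates of Convergence of the $L_p$ Error

**Theorem 3.** *Let $1\le p<\infty$, and put*
$$\gamma=\frac{k(s-1)}{2s},\qquad\kappa=\min\Big\{\frac s{2s+d},\ \frac{1+\gamma}{2\gamma+d+1},\ \frac{1+2\gamma/p}{d+1}\Big\}.$$
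*With the design of Theorem 1,*
$$\sup_{P\in\mathcal P}\Big(E_P\int|\hat q-q|^p\,d\mu\Big)^{1/p}\le(\log n)^Cn^{-\kappa}.$$
*Under the assumptions of Theorem 2, every sequential design and every estimate $\tilde q$ satisfy*
$$\sup_{P\in\mathcal P}\Big(E_P\int|\tilde q-q|^p\,d\mu\Big)^{1/p}\ge c(\log n)^{-3}n^{-\kappa}.$$
*Both bounds hold for $n\ge n_0$, and the constants may also depend on $p$.*

**Remark 4.** For one level and $p=2$, the exponent is
$$\kappa=\min\Big\{\frac s{2s+d},\ \frac{(d+1)s-d+1}{4ds-2d+2}\Big\}.$$
It equals Stone's exponent if and only if $2(d-1)s^2-d(d+1)s+d(d-1)\le0$. For $d\ge2$ and $s>1$, the third term in Theorem 3 is smaller than the second exactly when $p>2(2\gamma+d+1)/(d-1)$.

**Table 1.** The exponent $\kappa$ and the two classical exponents, rounded.

| $d$ | $s$ | $1/(d+2)$ | One level, $p=10$ | One level, $p=2$ | Interval of levels, $p=2$ | $s/(2s+d)$ |
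|---|---|---|---|---|---|---|
| 1 | 2 | 0.333 | 0.400 | 0.400 | 0.400 | 0.400 |
| 2 | 4 | 0.250 | 0.358 | 0.367 | 0.389 | 0.400 |
| 5 | 10 | 0.143 | 0.227 | 0.292 | 0.310 | 0.400 |
| 20 | 20 | 0.045 | 0.134 | 0.257 | 0.263 | 0.333 |

## Supplementary Material

We use Bernstein's inequality in the following form (Boucheron, Lugosi and Massart (2013), Chapter 2). Let $\xi_i$ be independent and centered, with $|\xi_i|\le b$ and $\sum E\xi_i^2\le v$. Then $|\sum\xi_i|\le\sqrt{2vx}+bx/3$ with probability at least $1-2e^{-x}$.

### S1. Proof of Lemma 1

Write $\delta=\delta_j$. A region of type $d-1$ is determined by $\tau(\varepsilon)^{-d}$ numbers $y_Q$, each of which has at most $Cn$ possible values. Since $\tau(\varepsilon)\ge\delta$, we have $\tau(\varepsilon)^{-d}\le C\varepsilon^{-(d-1)/s}/\delta\le CH$. This proves the first claim. Now fix a region $R$ of type $k$.

*Step 1: decomposition of a path.* Let $u\in[\varepsilon,\delta]$ be dyadic and let $f$ be a path. On each $Q\in\mathcal Q(\tau(u))$, let $f_u$ be the Taylor polynomial of $f$ of degree $\ell$ at $t_Q$, with coefficients rounded to multiples of $1/n$. Then $|f_u-f|\le Cu$, and on each cube there are at most $n^C$ possible polynomials. Define
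$$\zeta_\delta(f;t,y)=\varphi_j(y-f_\delta(t)),\qquad\zeta_u(f;t,y)=\varphi_j(y-f_u(t))-\varphi_j(y-f_{2u}(t))\quad(u<\delta).$$
The support and the Lipschitz constant of $\varphi_j$ give
$$|\zeta_u(f;t,y)|\le C\frac u\delta\,1\{|f(t)-y|\le C\delta\}. \tag{S.1}$$
The sum of the $\zeta_u$ is $\varphi_j(y-f_\varepsilon(t))$. Its difference from $\varphi_j(y-f(t))$ obeys (S.1) with $u=\varepsilon$. By (A2), for every $P\in\mathcal P_0$,
$$\Big|F_j^P-\sum_uE_P\zeta_u(Y;\cdot)\Big|\le C\varepsilon. \tag{S.2}$$

*Step 2: few paths reach the region.* Fix $u$ and $Q\in\mathcal Q(\tau(u))$, and put $R_Q=R\cap(Q\times\mathbb R)$. The partition $\mathcal Q(\tau(u))$ refines $\mathcal Q(\tau(2u))$. Hence the restriction of $\zeta_u(f;\cdot)$ to $Q\times\mathbb R$ belongs to a fixed list of at most $n^C$ functions, each of which is $C/\delta$-Lipschitz. Moreover,
$$P\big(\zeta_u(Y;\cdot)\not\equiv0\text{ on }R_Q\big)\le C\tau(u)^{d-k}. \tag{S.3}$$
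This is trivial for $k=d$. For $R=R_\theta$, use (S.1), (2.3) and $\delta\le\tau(\varepsilon)\le\tau(u)$. Since both the path and $\theta$ are Lipschitz, the event forces $|Y_{t_Q}-\theta(t_Q)|\le C\tau(u)$, and (A2) gives (S.3).

*Step 3: sampling.* Draw $N=\lceil Au^2\log n/(\delta\varepsilon^2)\rceil$ independent paths from $P$, where $A$ is a large constant. By (S.1) and (A2), at each point the variable $\zeta_u$ is bounded by $Cu/\delta$ and has second moment at most $Cu^2/\delta$. Since $u\ge\varepsilon$, Bernstein's inequality shows that the sample mean is within $\varepsilon$ of $E_P\zeta_u$ at that point, except with probability $2n^{-cA}$.

Take a union bound over an $n^{-2}$-net of $R_Q$, which needs at most $Cn^{2d+2}$ points, and use the Lipschitz bound. For large $A$, with probability at least $3/4$, the sample mean is within $C\varepsilon$ of $E_P\zeta_u$ on all of $R_Q$.

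By (S.3) and Markov's inequality, with probability at least $3/4$, at most $CN\tau(u)^{d-k}$ of the sampled functions are nonzero on $R_Q$. Some sample therefore has both properties. Thus, on $R_Q$, the function $E_P\zeta_u$ is within $C\varepsilon$ of $1/N$ times a sum of at most $CN\tau(u)^{d-k}$ members of the list.

*Step 4: counting.* Let $\mathcal N_R$ consist of all functions obtained by choosing such a sum for every $u$ and $Q$, joining the choices over $Q$, and adding over $u$. This set does not depend on $P$. There are at most $C\log n$ values of $u$. By (S.2), the approximation error is therefore at most $C\varepsilon\log n\le\eta$. There are $\tau(u)^{-d}$ cubes for each $u$, so
$$\log\#\mathcal N_R\lesssim\sum_u\tau(u)^{-d}\cdot\frac{u^2}{\delta\varepsilon^2}\,\tau(u)^{d-k}\lesssim\max_{\varepsilon\le u\le\delta}\frac{u^{2-k/s}}{\delta\varepsilon^2}=H.\qquad\square$$

### S2. Proof of Theorem 1

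**Lemma 2.** *Let $P\in\mathcal P_0$, $0\le j\le J$, $Q\in\mathcal Q(h_j)$ and $y\in\mathbb R$. On $Q$, the function $F_j^P(\cdot,y)$ is within $Ca_n$ of a polynomial of degree less than $r$.*

*Proof.* Let $f_0$ be the Taylor polynomial of degree $\ell$ of a path $f$ at $t_Q$. On $Q$ we have $|f-f_0|\le Ch_j^s\le\delta_j$. Hence
$$|\varphi_j(y-f(t))-\varphi_j(y-f_0(t))|\le Ch_j^s/\delta_j.$$
For $j\ge1$, this difference vanishes unless $|f(t)-y|\le3\delta_j$. By (A2), its expectation is at most $Ch_j^s\le Ca_n$ for every $j$.

Along any segment from $t_Q$ within $Q$, all derivatives of $f_0$ are bounded by $C$. By Faà di Bruno's formula, the $r$th derivative of $\varphi_j(y-f_0(\cdot))$ along the segment is a sum of at most $r^r$ terms, each bounded by $(Cr^2/\delta_j)^r$. The Taylor polynomial of degree $r-1$ of this function therefore has error at most $(Cr^3h_j/\delta_j)^r\le1/n$ on $Q$. Taking expectations proves the lemma. $\square$

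Let $P\in\mathcal P$ be the true law. By (A2), $EK(T_1,Z_1)^2\le c_2\|K\|_2^2$. There are at most $C(\log n)^2$ families. By Bernstein's inequality and a union bound, with probability at least $1-n^{-(\log n)/2}$, the law $P$ satisfies all constraints (2.4) with their right sides multiplied by $3/4$. We work on this event.

Some member of the dense sequence then satisfies (2.4), and so $\hat P$ does. Hence, for all $K\in\mathcal K$,
$$\Big|\int_I(E_{\hat P}-E_P)K(t,Y_t)\,dt\Big|\le C\Big(\|K\|_2\sqrt{\frac{x_{\mathcal K}}n}+\frac{\|K\|_\infty x_{\mathcal K}}n\Big). \tag{S.4}$$
Let $\hat G$ be the distribution function under $\hat P$. Put $D=\hat G-G$ and $D_j=F_j^{\hat P}-F_j^P$. Then $D_j=D*(w_j-w_{j-1})$, where the convolution is in $y$. The function $D_j$ is $C$-Lipschitz in $y$, vanishes for $|y|>L+1$, and satisfies $|D_j|\le C\delta_j$. Since $(w_j-w_{j-1})*(w_j+w_{j-1})$ telescopes to $w_J*w_J$,
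$$\Big|D-\sum_{j=0}^JD_j*(w_j+w_{j-1})\Big|\le\frac Cn. \tag{S.5}$$

*Step 1: a uniform bound at each scale.* We claim that
$$\sup|D_j|\lesssim a_n+(n\delta_j^{d-1})^{-1/2}. \tag{S.6}$$
The Legendre polynomials in (EST2) are bounded by $(2r)^{d/2}$. For those tests we therefore have $\|K\|_\infty\lesssim1$, and also $\|K\|_2^2\le Ch_j^d\delta_j$ and $x_{\mathcal K}\lesssim1$.

Put $v=(\delta_j/(nh_j^d))^{1/2}$. For $y$ in the grid, (S.4) shows that every Legendre coefficient $h_j^{-d}\int_Qe(t)D_j(t,y)\,dt$ is $\lesssim v+v^2/\delta_j$ in absolute value. The projection onto these $r^d$ polynomials has norm $\lesssim1$ on $L_\infty(Q)$. Lemma 2 and the Lipschitz continuity in $y$ now give $|D_j|\lesssim a_n+v+v^2/\delta_j$ everywhere.

If $v\le\delta_j$, the last term is at most $v$. If $v>\delta_j$, then $|D_j|\le Cv$ directly. Finally, the definition of $h_j$ gives $v^2\lesssim a_n^2+\delta_j^{1-d}/n$. This proves (S.6).

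*Step 2: a bound on the large errors.* For admissible $(j,\varepsilon)$, put $B_j=|D_j|\,1\{|D_j|>5\eta\}$. We claim that, for every region $R$ of type $k$,
$$\int_RB_j\lesssim\frac{\delta_j^2H}{n\varepsilon}. \tag{S.7}$$
Choose $F,F'\in\mathcal N_R$ within $\eta$ of $F_j^{\hat P}$ and $F_j^P$ on $R$. Let $S$ and $K$ be as in (EST3). Then $S$ contains $R\cap\{D_j>5\eta\}$, and $D_j>\eta\ge\varepsilon$ on $S$.

Put $V=\int_SD_j$. This is the left side of (S.4) for $K$, and $S$ has Lebesgue measure at most $V/\varepsilon$. Since $\int|\varphi_j|\le4\delta_j$, Young's inequality gives $\|K\|_\infty\le4\delta_j$ and $\|K\|_2\le4\delta_j(V/\varepsilon)^{1/2}$. Lemma 1 gives $x_{\mathcal K}\lesssim H$. Thus
$$V\lesssim\delta_j\Big(\frac{VH}{n\varepsilon}\Big)^{1/2}+\frac{\delta_jH}n.$$
As $\varepsilon\le\delta_j$, it follows that $V\lesssim\delta_j^2H/(n\varepsilon)$. Exchanging $P$ and $\hat P$ treats the set $\{D_j<-5\eta\}$, and (S.7) follows.

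*Step 3: summing the scales.* There is nothing to prove for $\varepsilon\le a_n$. Since $\Lambda_n$ is nonincreasing, we may round $\varepsilon$ up and assume that $\varepsilon>a_n$ is dyadic.

Call $j$ *critical* if $\delta_j\ge\varepsilon$ and $n\varepsilon^2\delta_j^{d-1}<1$. If $j$ is not critical, then $\sup|D_j|\lesssim\varepsilon$, either by $|D_j|\le C\delta_j$ or by (S.6). If $j$ is critical, then $n\varepsilon^2>1$ forces $d\ge2$ and $j\ge1$. Also $\varepsilon<b_n$ and $\varepsilon\le\delta_j<\Delta$. By (2.2), the pair $(j,\varepsilon)$ is then admissible. From (S.5),
$$|D|\le(\log n)^C\varepsilon+\sum_{j\text{ critical}}B_j*(w_j+w_{j-1}). \tag{S.8}$$

*Step 4: passing to quantiles.* Both distribution functions are continuous, so $\hat G(t,\hat q)=\alpha=G(t,q)$. By (A3), $|D(t,\hat q)|\ge c_1\min\{|\hat q-q|,\rho\}$. Since $|\hat q-q|\le2L$,
$$|\hat q(t,\alpha)-q(t,\alpha)|\le C\,|D(t,\hat q(t,\alpha))|. \tag{S.9}$$
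If there is no critical index, and in particular if $\varepsilon>b_n$, the theorem follows from (S.8) and (S.9).

For a critical $j$, there is a region $R$ of type $k$ with
$$\int\big(B_j*(w_j+w_{j-1})\big)(t,\hat q(t,\alpha))\,d\mu(t,\alpha)\le C\delta_j^{k-d}\int_RB_j. \tag{S.10}$$
For $k=d-1$, take $R=R_\theta$ with $\theta=\hat q(\cdot,\alpha_1)$, and use (2.3) and $w_j+w_{j-1}\le C/\delta_j$. This region depends on the data, which is permitted because (S.7) holds for all regions. For $k=d$, use that $\hat q(t,\cdot)$ maps Lebesgue measure on $(0,1)$ to a law with density at most $c_2$.

By (S.7), $\varepsilon\le\delta_j<\Delta$ and $1/(n\varepsilon^2)=\Delta^{d-1}$, the right side of (S.10) is
$$\lesssim\frac{\delta_j^{k-d+1}\max(\varepsilon^{2-k/s},\delta_j^{2-k/s})}{n\varepsilon^3}\le\varepsilon\cdot\Delta^k\varepsilon^{-2}\max(\varepsilon^{2-k/s},\Delta^{2-k/s}).$$
By Markov's inequality, and because $\mu$ is a probability measure, the sum in (S.8) at $(t,\hat q(t,\alpha))$ exceeds $\varepsilon$ only on a set of $\mu$-measure $\lesssim\Lambda_n(\varepsilon)$. Together with (S.9), this proves Theorem 1. $\square$

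### S3. Proof of Theorem 2

Fix a symmetric $C^\infty$ probability density $\pi$ on $\mathbb R^d$, supported in
$$\{\beta:\alpha_0/(32d)\le|\beta|\le\alpha_0/(16d)\}.$$
Let $\beta$ have density $\pi$, and let $U$ be uniform on $[0,1]$ and independent of $\beta$. Let $G_0(t,\cdot)$ be the distribution function of $U+\beta\cdot t$. Its density is at most one, and $G_0(t,y)=y$ for $y\in I_0=[\alpha_0/16,1-\alpha_0/16]$.

Fix a $C^\infty$ function $\chi$ with values in $[0,1]$, compactly supported in $(0,1)^d$ and equal to one on $[1/4,3/4]^d$. Let $\chi_Q$ be its rescaling to a cube $Q$.

**Lemma 3.** *Let $1/\tau$ be an integer and let $\delta>0$. For $\beta\in\operatorname{supp}\pi$ and $Q\in\mathcal Q(\tau)$, let $\Xi_{\beta,Q}$ be a smooth function that is supported in $(0,1/\delta)$ and depends measurably on $\beta$. Suppose that its derivatives of orders $0,\dots,\ell+1$ are bounded by $\omega$. If $\omega$ and $\omega\delta\tau^{-s}$ are below a sufficiently small constant, then*
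$$G_0(t,y)+\delta\sum_Q\chi_Q(t)\int\Xi_{\beta,Q}\Big(\frac{y-\beta\cdot t}\delta\Big)\pi(\beta)\,d\beta$$
*is the distribution function $G(t,y)$ of a law in $\mathcal P_0$.*

*Proof.* The map $x\mapsto x+\delta\sum_Q\chi_Q(t)\Xi_{\beta,Q}(x/\delta)$ is an increasing bijection of $[0,1]$, with derivative in $[1-\omega,1+\omega]$. Let $X_t$ be the preimage of $U$, and put $Y_t=X_t+\beta\cdot t$. Then $Y_t$ has the stated distribution function, and its density is at most $1+\omega\le c_2$.

On $Q$ we have $X_t=\delta z(\chi_Q(t))$, where $z(a)$ solves $z+a\Xi_{\beta,Q}(z)=U/\delta$. Differentiation gives
$$z'=-\frac{\Xi_{\beta,Q}(z)}{1+a\,\Xi_{\beta,Q}'(z)}.$$
By induction, the derivatives of $z$ of orders $1,\dots,\ell+1$ are bounded by $C\omega$ on $[0,1]$. Thus $X_t-U$ vanishes near the boundaries of the cubes, and its derivatives of order $m\le\ell+1$ are bounded by $C\omega\delta\tau^{-m}$.

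An increment of a derivative of order $\ell$ is therefore at most
$$C\omega\delta\tau^{-\ell}\min\{1,|t-t'|/\tau\}\le C\omega\delta\tau^{-s}|t-t'|^{s-\ell}.$$
The function $U+\beta\cdot t$ satisfies (A1) with constant $3/2$. Since $L\ge2$, (A1) holds for $Y$. $\square$

*Step 1: a localized perturbation.* Let $\psi$ be the derivative of order $d+2$ of a $C^\infty$ function supported in $[-1,1]$, chosen so that $\psi(0)=1$. Put
$$W(z,y)=\int\psi(y-\beta\cdot z)\pi(\beta)\,d\beta,\qquad z\in\mathbb R^d,\ y\in\mathbb R.$$
Then $W$ is continuous, $W(0,0)=1$, and $W$ vanishes unless $|y|\le1+\alpha_0|z|/16$. Integrate by parts $d+2$ times in $\beta_i$, where $|z_i|=|z|$. Together with the support property, this gives
$$|W(z,y)|+|\partial_yW(z,y)|\le C(1+|z|+|y|)^{-d-2}. \tag{S.11}$$

*Step 2: parameters.* The claim for $\varepsilon<a_n$ follows from the claim for $\varepsilon=a_n$. It is trivial where $\Lambda_n(\varepsilon)=0$. Two cases remain.

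* If $\varepsilon=a_n$, put $\delta=\alpha_0/16$ and $u=\varepsilon$.
* If $a_n<\varepsilon\le b_n$, put $\delta=\Delta$, and let $u\in\{\varepsilon,\Delta\}$ maximize $u^{2-k/s}$.

In both cases $\varepsilon\le u\le\delta\le\alpha_0/16$ for large $n$. Put
$$\tau=\frac1{\lfloor u^{-1/s}\rfloor},\qquad h=\min\{\delta,\tau\},\qquad M=\Big(\frac\tau h\Big)^k,$$
$$\lambda=\frac12\min\Big\{1,\frac{u^2}{\varepsilon^2M}\Big\},\qquad\varepsilon'=\frac\varepsilon{(\log n)^2}.$$
Then $u^{1/s}\le\tau\le2u^{1/s}$. In the first case $h=\tau$. In the second case $h=\delta$, by (2.2). In both cases,
$$\lambda\ge c\Lambda_n(\varepsilon),\qquad\lambda\ge n^{-C},\qquad\frac{n\varepsilon'^2h^d}\delta\le\frac C{(\log n)^4}. \tag{S.12}$$

*Step 3: hypotheses.* Let $\mathcal X$ be the set of pairs $x=(t_x,y_x)$ such that

* $t_x\in t_Q+\delta\mathbb Z^d$ and $|t_x-t_Q|\le\tau/8$ for some $Q=Q(x)\in\mathcal Q(\tau)$, and
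* $y_x\in(\alpha_1+\delta\mathbb Z)\cap[\alpha_1,\alpha_2]$.

If $N_y$ is the number of heights $y_x$, then $\#\mathcal X$ is of order $N_yh^{-d}$. For $\sigma\in\{-1,0,1\}^{\mathcal X}$, define
$$G_\sigma=G_0+\sum_x\sigma_xW_x,\qquad W_x(t,y)=\varepsilon'\chi_{Q(x)}(t)\,W\Big(\frac{t-t_x}\delta,\frac{y-y_x}\delta\Big).$$
Each $W_x(t,\cdot)$ is supported within $\alpha_0/8$ of $y_x$, and hence in $I_0$. Only one cube contributes at a given $t$, so (S.11) gives
$$\sum_x|W_x|\le C\varepsilon',\qquad\sum_x|\partial_yW_x|\le C\varepsilon'/\delta=o(1).$$
For every $\sigma$, therefore, $G_\sigma(t,\cdot)$ is a distribution function. Its density is $1+o(1)$ on $I_0$ and equals that of $G_0$ elsewhere. Its quantiles satisfy $|q_\sigma(t,\alpha)-\alpha|\le C\varepsilon'$ for $\alpha\in[\alpha_1,\alpha_2]$, and (A3) holds.

Given the past and $T_i$, let $Z_i$ have distribution function $G_\sigma(T_i,\cdot)$. This defines a law $\mathbb P_\sigma$ of the data for every $\sigma$. As a prior, let the $\sigma_x$ be independent, equal to $0$ with probability $1-\lambda$ and to each of $\pm1$ with probability $\lambda/2$.

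*Step 4: most hypotheses come from smooth paths.* The function $G_\sigma$ has the form in Lemma 3, with
$$\Xi_{\beta,Q}(z)=\frac{\varepsilon'}\delta\sum_{x:Q(x)=Q}\sigma_x\,\psi\Big(z-\frac{y_x-\beta\cdot t_x}\delta\Big).$$
This function is supported in $(0,1/\delta)$.

For given $(\beta,z)$, at most $CM$ terms of the sum, or of its derivatives, are nonzero. If $k=d$, there are at most $C(\tau/h)^d$ points $t_x$ in $Q$, and each contributes at most three heights. If $k=d-1$, there is only one height. Choose $i$ with $|\beta_i|\ge\alpha_0/(32d)$. Once the other $d-1$ coordinates of $t_x$ are fixed, at most $C$ values of its $i$th coordinate contribute.

Under the prior, each sum $\sum_x\sigma_x\psi^{(m)}(\cdots)$ with $m\le\ell+1$ thus has bounded centered terms and variance at most $C\lambda M\le C(u/\varepsilon)^2$. By Bernstein's inequality and $u\ge\varepsilon$, its absolute value exceeds $C(u/\varepsilon)(\log n)^{3/2}$ with probability at most $2\exp(-(\log n)^{3/2})$.

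These sums are $n^C$-Lipschitz in $(\beta,z)$ and vanish for $|z|>1/\delta$. Take a union bound over $m$, $Q$ and a sufficiently fine grid of $n^C$ points. Outside an event of prior probability $n^C\exp(-(\log n)^{3/2})=o(\lambda)$, we may use
$$\omega=\frac{Cu}{\delta\sqrt{\log n}}$$
in Lemma 3. Since $u\le\delta$ and $u\le\tau^s$, the lemma applies. Hence, with prior probability $1-o(\lambda)$, the function $G_\sigma$ comes from a law in $\mathcal P$.

*Step 5: separation.* Let $\sigma^{x,0}$ and $\sigma^{x,1}$ be $\sigma$ with $\sigma_x$ replaced by $0$ and by $1$. For a small constant $c_3\le1/8$, the sets
$$A_x=\{(t,\alpha):|t-t_x|\le c_3h,\ |\alpha-y_x|\le c_3\delta,\ \alpha\in[\alpha_1,\alpha_2]\}$$
are disjoint, and $\mu(A_x)\ge c/\#\mathcal X$.

On $A_x$ we have $\chi_{Q(x)}(t)=1$ and $|q_{\sigma^{x,0}}(t,\alpha)-y_x|\le2c_3\delta$. By the continuity of $W$, it follows that $W_x(t,q_{\sigma^{x,0}}(t,\alpha))\ge\varepsilon'/2$. All densities are at most two, so
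$$q_{\sigma^{x,0}}-q_{\sigma^{x,1}}\ge\varepsilon'/4\quad\text{on }A_x. \tag{S.13}$$

*Step 6: information.* At a design point $t$, the Kullback–Leibler divergence between these two hypotheses is at most their $\chi^2$ divergence. This is at most $\iota_x(t)=2\int(\partial_yW_x(t,y))^2\,dy$. By (S.11),
$$\sum_x\iota_x(t)\le CN_y\varepsilon'^2/\delta\qquad\text{for all }t.$$
For any sequential design, the chain rule gives
$$\mathrm{KL}(\mathbb P_{\sigma^{x,0}},\mathbb P_{\sigma^{x,1}})\le\mathbb E_{\sigma^{x,0}}\sum_{i=1}^n\iota_x(T_i).$$
Let $E$ denote expectation under the prior. The law of $\sigma^{x,0}$ is the prior conditioned on an event of probability at least $1/2$. Hence, by (S.12),
$$\frac1{\#\mathcal X}\sum_xE\,\mathrm{KL}(\mathbb P_{\sigma^{x,0}},\mathbb P_{\sigma^{x,1}})\le\frac2{\#\mathcal X}E\,\mathbb E_\sigma\sum_{i=1}^n\sum_x\iota_x(T_i)\le\frac{Cn\varepsilon'^2h^d}\delta=o(1).$$
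Let $\mathrm{TV}_x$ be the total variation distance between the same two laws. By the inequalities of Pinsker and Jensen, the average of $E\,\mathrm{TV}_x$ over $x$ is also $o(1)$.

*Step 7: conclusion.* By (S.13), at each point of $A_x$ any estimate errs by more than $\varepsilon'/10$ under at least one of $\sigma^{x,0}$ and $\sigma^{x,1}$. Each of the values $\sigma_x=0$ and $\sigma_x=1$ has prior probability at least $\lambda/2$. Therefore
$$E\,\mathbb E_\sigma\,\mu\{|\tilde q-q_\sigma|>\varepsilon'/10\}\ge\frac\lambda2\sum_x\mu(A_x)(1-E\,\mathrm{TV}_x)\ge c\lambda.$$
The hypotheses excluded in Step 4 contribute $o(\lambda)$ to the left side. Since $\varepsilon'/10\ge\varepsilon/(\log n)^3$ and $\lambda\ge c\Lambda_n(\varepsilon)$, Theorem 2 follows. $\square$

### S4. Proof of Theorem 3

We first show that
$$\max_{0<\varepsilon\le1}\varepsilon^p\Lambda_n(\varepsilon)=n^{-p\kappa}. \tag{S.14}$$
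Put $a_n'=n^{-(1+\gamma)/(2\gamma+d+1)}$, so that $a_n'\le b_n$. Put $\varepsilon_0=\max\{a_n,a_n'\}$. Then $n^{-p\kappa}=\max\{\varepsilon_0^p,b_n^{p+2\gamma}\}$. If $a_n\ge b_n$, both sides of (S.14) equal $a_n^p$.

Suppose that $a_n<b_n$. On $(a_n,b_n]$ we have $\Lambda_n=\min\{1,\max(\Lambda',\Lambda'')\}$, where
$$\Lambda'=\Delta^{2+2\gamma}\varepsilon^{-2},\qquad\Lambda''=(\Delta\varepsilon^{-1/s})^k.$$
Both are decreasing power functions of $\varepsilon$, and both equal $b_n^{2\gamma}$ at $\varepsilon=b_n$. Moreover, $\Lambda'=1$ at $\varepsilon=a_n'$, and $\Lambda''\le1$ on $[a_n,b_n]$ by (2.2). Hence $\Lambda_n=1$ on $(0,\varepsilon_0]$. On $[\varepsilon_0,b_n]$, the functions $\varepsilon^p\Lambda'$ and $\varepsilon^p\Lambda''$ are monotone, so they are largest at an endpoint. This proves (S.14).

On the event of Theorem 1, integration of the tail bound gives
$$\int|\hat q-q|^p\,d\mu\lesssim\int_0^1\varepsilon^{p-1}\Lambda_n(\varepsilon)\,d\varepsilon\le a_n^p+n^{-p\kappa}\log(1/a_n)\lesssim n^{-p\kappa}.$$
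The complement of this event adds at most $(2L)^pn^{-(\log n)/2}$ to the expectation. This proves the upper bound. The lower bound follows from Theorem 2, applied at a maximizer in (S.14), and Markov's inequality. $\square$
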